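# The sample complexity of multistage stochastic mixed-integer programs with polynomial constraints and independent stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to polynomial factors, how many samples per stage are needed to solve multistage stochastic mixed-integer nonlinear programs (MINLPs) whose value functions may be discontinuous. We assume stagewise independence, bounded variables, Lipschitz continuous stage costs in $[0,1]$, polynomial constraints and complete recourse. The answer is governed by the *coupling dimension* $d$, the largest number of continuous state variables of one stage that are linked by constraints. For $T$ stages and arbitrary compactly supported distributions, sample average approximation yields a feasible ε-optimal policy with high probability from $(1+d+\dots+d^{T-t})\varepsilon^{-2}$ samples at stage $t$, up to logarithmic terms and a factor polynomial in $T$ and the stage size. Conversely, for $d\ge2$ and $\varepsilon\le1/64$, every method that returns an exactly feasible policy needs $\Omega(d^{T-t+1}\varepsilon^{-2})$ samples in the worst case. This holds already for linear stage problems of size $O(dT\log T)$ with algebraic coefficients and random right-hand sides. With integer coefficients of polynomial length, the lower bound for linear constraints remains exponential for $d\ge3$. Thus the sample complexity is polynomial for $d=1$, a case that includes unit commitment with ramping and penalized imbalance, and exponential in $T$ for $d=2$.

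**Keywords** Multistage stochastic programming · Mixed-integer nonlinear programming (MINLP) · Sample average approximation · Discontinuous value functions

**Mathematics Subject Classification** 90C15 · 90C11 · 90C26 · 68Q32

## 1 Introduction

We study how much data is needed to solve a multistage stochastic MINLP with $T$ stages. The random parameters of different stages are independent, and their distributions are accessible only through samples.

Decomposition methods for such problems usually start from finitely many realizations per stage. Stochastic dual dynamic integer programming [24] treats binary states, and stochastic Lipschitz dynamic programming [1] treats Lipschitz continuous value functions. Zhang and Sun [23] admit discontinuous value functions by means of regularization. The non-convex nested Benders decomposition of Füllner and Rebennack [10] is designed for mixed-integer states that enter nonlinear constraints, with complete recourse as its only recourse assumption. Its authors point to an extension to stagewise independent random data with finite support.

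In applications, the finite support typically results from *sample average approximation* (SAA), in which each distribution is replaced by an empirical one. A solution of the sampled problem is useful only if it also performs well for the true distributions.

For Lipschitz continuous value functions, this is well understood [18, 20, 21]. The number of scenarios grows exponentially in $T$, but polynomially many samples *per stage* suffice. The latter number is the relevant one for methods that share cuts within a stage. Finite state spaces can be treated by a union bound as in [14]. The recent analysis of Leclère [15] allows sampled backward passes and requires Lipschitz continuous cuts. The effect of integrality on static problems is studied in [8].

If continuous states and integer decisions occur in the same constraints, the value functions may jump, and these arguments do not apply. For two-stage mixed-integer linear problems, the jumps lie on explicitly known hyperplanes, which leads to the convergence rates in [2, 9, 19]. With more stages, the jumps of one value function depend on the whole remaining scenario tree. Regularization does not settle the matter, because the penalty parameter needed for exactness depends on that tree as well. We are not aware of an earlier finite-sample bound for general multistage problems of this kind.

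We show that every jump can be traced to a subtree in which all nodes but one have at most $d$ children, however many samples are drawn. Here $d$ counts the continuous state variables that are linked by constraints. The size of such a subtree turns out to be the correct measure of statistical complexity. We obtain four results.

(1) For Lipschitz costs, polynomial constraints and complete recourse, we prove a distribution-free error bound for the SAA value functions, optimal value and policy (Theorem 4.1). It requires no continuity of the value functions and does not depend on the constraint coefficients.

(2) For every $d\ge2$, we prove a lower bound for all methods that has the same exponential term and the same power of ε (Theorem 4.7). It uses linear constraints with algebraic coefficients and stages of size $O(dT\log T)$. For linear constraints with short integer coefficients, we obtain base $d-1$ instead of $d$.

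(3) We show that no distribution-free bound exists if the constraints are merely continuous (Example 4.8).

(4) We deduce a polynomial bound for the stagewise independent stochastic version of the unit commitment problem in [10] (Corollary 5.1).

Several ideas come from other areas. Counting sign patterns by real algebraic geometry, and reaching general position by Sard's theorem, are established tools of learning theory [11, 13]. Our subtree lemma is a non-convex multistage relative of the bound on support constraints in [7]. Merging several claims into one by a random combination originates in interactive proofs [16]. Ivanov and de Rougemont [12] used interactive protocols to access the information in a real number, and Appendix C follows their idea.

Section 2 states the model, and Sect. 3 analyzes the discontinuities. The upper and lower bounds are proved in Sect. 4 and applied to unit commitment in Sect. 5. Section 6 discusses limitations.

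## 2 Problem formulation

Let $T\ge2$. The parameter $\xi_1$ is deterministic, and $\xi_2,\dots,\xi_T$ are independent with laws $P_t$ on compact sets $\Xi_t$. Stage $t$ has state variables $x_t\in X_t$ and local variables $y_t\in Y_t$. The sets $X_t$ and $Y_t$ are bounded boxes in which some coordinates are integer, and $X_0=\{0\}$. Unless stated otherwise, continuous variables are scaled to $[0,1]$. The dynamic programming equations are

$$
\begin{aligned}
Q_t(x_{t-1},\xi_t):=\min_{(x_t,y_t)\in X_t\times Y_t}\quad & f_t(x_t,y_t,\xi_t)+\mathcal Q_{t+1}(x_t)\\
\text{s.t.}\quad & g_t(x_{t-1},x_t,y_t,\xi_t)\le0,
\end{aligned}\tag{1}
$$

where $\mathcal Q_t(x):=\int Q_t(x,\xi)\,dP_t(\xi)$ and $\mathcal Q_{T+1}\equiv0$. The optimal value is $v:=Q_1(0,\xi_1)$. Equations are written as pairs of inequalities. By the *model* we mean all data except the laws $P_t$.

**(A1).** The functions $f_t$ and $g_t$ are continuous, and $0\le f_t\le1$. Moreover, $f_t$ is Lipschitz continuous in the continuous variables, with constant $L\ge1$ for the maximum norm.

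**(A2)** (Complete recourse)**.** Problem (1) is feasible for all $x_{t-1}\in X_{t-1}$ and $\xi_t\in\Xi_t$.

**(A3)** (Polynomial constraints of size $s$)**.** For fixed $\xi_t$ and fixed integer variables, each component of $g_t$ is a polynomial of degree at most $s$. Each stage has at most $s$ variables and at most $s$ constraints, and its integer variables take at most $2^s$ joint values.

Up to scaling, (A1) and (A2) are the stochastic counterparts of the first two assumptions in [10]. Neither the objective nor the dependence on $\xi_t$ has to be polynomial.

**Definition 2.1** The *coupling dimension* is the least $d\ge1$ for which the continuous variables of all stages can be partitioned into blocks such that

(a) each component of each $g_t$ involves continuous variables from only one block, and

(b) each block contains at most $d$ components of each $x_t$.

Blocks may interact freely through the objective, the integer variables and the random data. If there are continuous state variables, then $d$ is at most their largest number per stage. We write

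$$\Delta_t:=1+d+\dots+d^{T-t}.$$

A *policy* selects feasible decisions as Borel functions of the observed history. It is *ε-optimal* if its expected cost is at most $v+\varepsilon$.

For SAA, we draw $N_t$ samples from each $P_t$, all independently, and replace $P_t$ by the empirical law $\widehat P_t$. This defines $\widehat Q_t$, $\widehat{\mathcal Q}_t$ and $\widehat v$. An *SAA policy* responds to $(x_{t-1},\xi_t)$ with a Borel selection of minimizers of (1), where $\widehat{\mathcal Q}_{t+1}$ replaces $\mathcal Q_{t+1}$. By (A2), it is feasible also for realizations outside the sample.

**Lemma 2.2** *Under (A1) and (A2), the functions $Q_t$ and $\mathcal Q_t$ are lower semicontinuous with values in $[0,T]$, and (1) has a Borel selection of minimizers.*

*Proof* If $\mathcal Q_{t+1}$ is lower semicontinuous, then (1) minimizes a lower semicontinuous function over the nonempty sections of a compact set. Hence $Q_t$ is lower semicontinuous and a Borel selection exists [4, Proposition 7.33]. Fatou's lemma gives the lower semicontinuity of $\mathcal Q_t$. Each stage adds a cost in $[0,1]$. □

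The suprema below are suprema of Borel functions over compact sets, so they are measurable after completion. The letter $C$ and the $O$-notation denote absolute constants.

## 3 Discontinuities of the value functions

### 3.1 The main estimate

Throughout this section, we assume (A1)–(A3) and fix a stage $t\ge2$. The laws $P_{t+1},\dots,P_T$ are supported on at most $n$ points each, and $\xi^1,\dots,\xi^N\in\Xi_t$ are arbitrary points with $N\le n$.

**Theorem 3.1** *There is a set $\mathcal C\subset[0,T]^N$ with*

$$\log|\mathcal C|\le Cs^3\Delta_t\log(2sLn)$$

*such that, for every $x\in X_{t-1}$, the vector $(Q_t(x,\xi^i))_{i\le N}$ lies within $T/n$ of a point of $\mathcal C$ in the maximum norm.*

The scenario tree behind $Q_t(x,\xi^i)$ can have $n^{T-t}$ leaves. It is essential that $n$ nevertheless enters only through its logarithm. We first reduce the value function to feasibility systems. We then locate the boundaries of their feasible state sets, and finally count the regions between these boundaries.

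### 3.2 Labeled systems

Fix the integer part of $x$, and let $z\in\mathbb R^a$, $a\le s$, be its continuous part. If $a=0$, the theorem is immediate, so let $a\ge1$. For each $i$, consider the scenario tree whose root is $\xi^i$ at stage $t$. Let $p_\nu$ be the probability of node $\nu$, conditional on the root.

Set $q:=\lceil Ln\rceil$. A *label* of a node consists of values for its integer variables and a closed grid cube of side length $1/q$ for its continuous variables. A node has at most $(2q)^s$ labels.

A labeling $\omega$ of one tree defines a system $G_\omega(z,w)\le0$, where $w$ collects the continuous variables of all its nodes. Each node contributes at most $3s$ polynomial inequalities: its components of $g$ and the bounds of its cube. They involve only the variables of that node and the state of its parent, which is $z$ for the root. Define

$$S_\omega:=\{z\in\mathbb R^a:\ G_\omega(z,w)\le0\text{ for some }w\}.$$

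Let $\bar f_\nu(\omega)$ be the maximum of the cost of node $\nu$ over its cube, and put

$$\overline Q(z,\xi^i):=\min\Big\{\sum_\nu p_\nu\bar f_\nu(\omega):\ \omega\text{ labels tree }i,\ z\in S_\omega\Big\}.$$

**Lemma 3.2** *We have $Q_t(x,\xi^i)\le\overline Q(z,\xi^i)\le Q_t(x,\xi^i)+T/n$ and $\overline Q(z,\xi^i)\le T$.*

*Proof* The number $Q_t(x,\xi^i)$ is the optimal value of the extensive form on tree $i$. If $z\in S_\omega$, the extensive form has a feasible point of cost at most $\sum_\nu p_\nu\bar f_\nu(\omega)$. Conversely, an optimal point is compatible with some labeling, which overestimates each nodal cost by at most $L/q\le1/n$. Finally, $\sum_\nu p_\nu\le T$ and $\bar f_\nu\le1$. □

To avoid constraint qualifications, we relax the systems. Let $\delta$ assign a positive number to each inequality of each node, independently of the labeling. Define $S_\omega^\delta$ by the system $G_\omega(z,w)\le\delta$. This set is closed, because $w$ remains bounded.

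### 3.3 Thin subtrees

We call a subtree *thin* if it contains the root and has at most $2\Delta_t$ nodes.

**Lemma 3.3** *Let $z$ be a boundary point of $S^\delta_\omega$. Then there are a point $w$, a thin subtree $U$ and multipliers $\lambda\ne0$, supported on the inequalities of the nodes in $U$, such that*

$$\lambda_k\big(G_{\omega,k}(z,w)-\delta_k\big)=0\ \text{ for all }k,\qquad\sum_k\lambda_k\nabla_wG_{\omega,k}(z,w)=0.\tag{2}$$

*Proof* Choose $w$ with $G_\omega(z,w)\le\delta$. Suppose that some direction has a negative inner product with the $w$-gradients of all active inequalities. A small step in this direction makes all inequalities strict, so $z$ is an interior point, a contradiction. By Gordan's theorem, (2) therefore has a solution $\lambda\ge0$, $\lambda\ne0$. Choose one whose support $K$ is minimal.

Inequalities from different blocks share no continuous variable. The restriction of $\lambda$ to one block thus also satisfies (2), so $K$ lies in a single block.

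Fix a node $\nu$ and partition $K$ into groups. For each child of $\nu$, one group contains the inequalities of that child and its descendants. One further group, the *outer group*, contains the rest. Let $K_1,\dots,K_h$ be the nonempty groups, and set

$$u_j:=\sum_{k\in K_j}\lambda_k\nabla_wG_{\omega,k}(z,w).$$

The only variables that occur in more than one group are state variables of $\nu$ in the block of $K$. There are at most $d$ of them. Since $\sum_ju_j=0$, every $u_j$ vanishes in all other coordinates.

Suppose that $h\ge d+2$. Then $u_1,\dots,u_{h-1}$ are linearly dependent. Hence $\sum_j\gamma_ju_j=0$ for some $\gamma$ with $\gamma_h=0$ and $\max_j\gamma_j=1$. Multiplying $\lambda$ on $K_j$ by $1-\gamma_j$ gives a nonzero nonnegative solution of (2) with smaller support. This contradiction shows that $h\le d+1$.

Let $U$ consist of the nodes that own an inequality of $K$, together with their ancestors. A node has at most $d$ children in $U$ if its outer group is nonempty, and at most $d+1$ otherwise. The nodes with an empty outer group are strict ancestors of all owners. They therefore form a path, and all but the last of them have exactly one child in $U$. So at most one node has $d+1$ children in $U$. Level $j$ of $U$ thus has at most $2d^j$ nodes, and $|U|\le2\Delta_t$. □

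For a labeled thin subtree $U$, let $F_U^\delta$ be the set of all $z$ for which (2), restricted to the inequalities and variables of $U$, has a solution with $\lambda\ne0$. This set does not depend on labels outside $U$. By Lemma 3.3, the sets $F_U^\delta$ cover the boundaries of all sets $S_\omega^\delta$.

**Lemma 3.4** *For almost every $\delta$, each set $F_U^\delta$ is contained in the zero set of a nonzero polynomial of degree at most $(2s+2)^{Cs^2\Delta_t}$.*

*Proof* See Appendix A. □

### 3.4 Counting regions

*Proof of Theorem 3.1* Choose a finite set $Z\subset[0,1]^a$ that contains one point for each distinct vector $(\overline Q(z,\xi^i))_{i\le N}$. Any two points of $Z$ differ in their membership in some $S_\omega$.

If $z\in S_\omega$, then $z$ is an interior point of $S_\omega^\delta$. If $z\notin S_\omega$, then compactness gives $z\notin S^\delta_\omega$ for all small $\delta$. Choose $\delta$ small enough for all $z\in Z$ and all $\omega$, and such that Lemma 3.4 applies. Every $z\in Z$ then has a neighborhood whose points lie in $S_\omega^\delta$ exactly if $z\in S_\omega$.

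A labeled subtree with $k$ nodes is determined by an ordered tree shape, of which there are at most $4^k$, and by a realization and a label for each node. Hence there are at most $(8n(2q)^s)^{2\Delta_t}$ labeled thin subtrees. Let $H$ be the product of their polynomials from Lemma 3.4. Its degree $E$ satisfies

$$\log(2E+2)\le Cs^2\Delta_t\log(2sLn).$$

A connected component of $\{H\ne0\}$ meets the boundary of no set $S_\omega^\delta$, so all memberships are constant on it. Since $\{H\ne0\}$ is dense, $|Z|$ is at most the number of these components.

The zero set of a polynomial of degree $D$ in $b$ variables has at most $D(2D-1)^{b-1}$ connected components [17]. Applying this to $\{(z,u):uH(z)=1\}$ gives $|Z|\le(2E+2)^{s+1}$. We take the union over the at most $2^s$ integer parts of $x$ and apply Lemma 3.2. □

## 4 Sample complexity results

### 4.1 The upper bound

**Theorem 4.1** *Assume (A1)–(A3), and let $P_2,\dots,P_T$ be arbitrary. For $\alpha\in(0,1)$ and $n:=\max_tN_t$, define*

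$$\eta:=CT\sum_{t=2}^T\sqrt{\frac{s^3\Delta_t\log(sLTn/\alpha)}{N_t}}.$$

*With probability at least $1-\alpha$,*

(a) *$\|\widehat{\mathcal Q}_t-\mathcal Q_t\|_\infty\le\eta$ for all $t\ge2$, and $|\widehat v-v|\le\eta$;*

(b) *every SAA policy is $2\eta$-optimal for the true problem.*

*Proof* Put

$$\eta_t:=\sup_{x\in X_{t-1}}\Big|\int\widehat Q_t(x,\xi)\,d(\widehat P_t-P_t)(\xi)\Big|.$$

The function $\widehat Q_t$ depends only on the samples of the stages after $t$, and we condition on them. Theorem 3.1 then applies to $\widehat Q_t$ for every outcome of the stage-$t$ sample. Let $M$ be its bound on $|\mathcal C|$.

We use three standard inequalities [6]. With independent random signs $\sigma_i$, symmetrization and the maximal inequality for finite sets give

$$\mathbb E\eta_t\le2\,\mathbb E\sup_x\Big|\frac1{N_t}\sum_i\sigma_i\widehat Q_t(x,\xi^i)\Big|\le\frac{2T}n+2T\sqrt{\frac{2\log(2M)}{N_t}}.$$

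Changing one stage-$t$ sample changes $\eta_t$ by at most $T/N_t$. By the bounded differences inequality,

$$\eta_t\le\mathbb E\eta_t+T\sqrt{\frac{\log(T/\alpha)}{2N_t}}$$

with probability at least $1-\alpha/T$. A union bound gives $\sum_t\eta_t\le\eta$ with probability at least $1-\alpha$.

(a) The true and the sampled stage problems have the same feasible set. Therefore

$$\|\widehat{\mathcal Q}_t-\mathcal Q_t\|_\infty\le\eta_t+\|\widehat Q_t-Q_t\|_\infty\le\eta_t+\|\widehat{\mathcal Q}_{t+1}-\mathcal Q_{t+1}\|_\infty.$$

Backward induction proves (a).

(b) Let $J_t(x)$ be the true expected cost of an SAA policy from stage $t$ onward, and let $x'(x,\xi)$ be the state it selects. Its stage cost equals $\widehat Q_t(x,\xi)-\widehat{\mathcal Q}_{t+1}(x'(x,\xi))$. Hence

$$J_t(x)-\widehat{\mathcal Q}_t(x)=\int\widehat Q_t(x,\xi)\,d(P_t-\widehat P_t)+\int(J_{t+1}-\widehat{\mathcal Q}_{t+1})(x'(x,\xi))\,dP_t.$$

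By induction, the total expected cost is at most $\widehat v+\eta\le v+2\eta$. □

**Corollary 4.2** *Assume (A1)–(A3), and let $\varepsilon,\alpha\in(0,1)$. For a sufficiently large absolute constant $C'$, set*

$$N:=\Big\lceil\frac{C's^3T^4}{\varepsilon^2}\log\frac{sLT\Delta_2}{\varepsilon\alpha}\Big\rceil.$$

*If $\Delta_tN\le N_t\le\Delta_2N$ for all $t\ge2$, then, with probability at least $1-\alpha$, we have $|\widehat v-v|\le\varepsilon$ and every SAA policy is ε-optimal.*

*Proof* Let $A\ge\log2$ be the logarithm in the definition of $N$. Then $\log(sLTn/\alpha)\le6A+\log(2C')$. Hence $\eta\le C\varepsilon\sqrt{(6+\log_2(2C'))/C'}$, which is at most $\varepsilon/2$ for large $C'$. □

Since $\log\Delta_2\le T\log(2d)$ and $d\le s$, the factor $N$ is polynomial in $s$ and $T$.

### 4.2 A criterion for lower bounds

The lower bounds rest on models in which the first-stage state stores a long table of bits. The second-stage realization asks about one entry of this table, and the remaining stages check the answer.

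**Definition 4.3** Consider a model with a free choice of $x_1$ and $f_1\equiv0$, together with fixed laws $P_3,\dots,P_T$. It *stores $m$ bits* if the following holds. There are an index set $I$ with $|I|=m$ and disjoint nonempty Borel sets $\Xi(i,\beta)\subset\Xi_2$, for $i\in I$ and $\beta\in\{0,1\}$, on which $Q_2(x,\cdot)$ has a constant value $c(x,i,\beta)\in[0,1/4]$. Moreover,

(S1) for each table $\tau:I\to\{0,1\}$, some $x\in X_1$ satisfies $c(x,i,\tau(i))=0$ for all $i$;

(S2) for all $x\in X_1$ and $i\in I$, we have $\max\{c(x,i,0),c(x,i,1)\}=1/4$.

A *method* is any measurable, possibly randomized rule that maps samples to a policy or to an estimate of $v$. It may know the model and all laws except the one that is sampled.

**Lemma 4.4** *Suppose that a model stores $m$ bits, and consider a method that uses $N_2$ samples from $P_2$.*

(a) *Let $0<\varepsilon\le1/64$ and $N_2\le2^{-13}m\varepsilon^{-2}$. For some $P_2$, the returned policy fails to be ε-optimal with probability at least $1/7$.*

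(b) *Let $N_2\le\sqrt m/2$. For some $P_2$, the estimate of $v$ has an error of at least $1/16$ with probability at least $7/16$.*

*If the sets $\Xi(i,\beta)$ are intervals of length $1/(2m)$, then $P_2$ can be chosen with density at most 2.*

*Proof* See Appendix B. □

### 4.3 Storing $d^{T-1}$ bits in $d$ state variables

Let $d\ge2$ and $J:=\{0,\dots,d-1\}$. Let $\theta_t$ be the positive $d$-th root of the $t$-th prime. Define a tower of fields by

$$\mathbb F_T:=\mathbb Q,\qquad\mathbb F_t:=\mathbb F_{t+1}(\theta_t)\quad(2\le t<T).$$

By a theorem of Besicovitch [5], the positive $d$-th roots of $k$ distinct primes generate an extension of $\mathbb Q$ of degree $d^k$. Therefore $1,\theta_t,\dots,\theta_t^{d-1}$ is a basis of $\mathbb F_t$ over $\mathbb F_{t+1}$. Each stage splits a number along this basis, and the next stage merges the $d$ parts at random.

Let $R$ be the power of two in $[4T,8T)$, and set $B:=(2dRT^2)^T$ and $m:=d^{T-1}$. An index $i=(i_2,\dots,i_T)\in I:=J^{T-1}$ and a bit $\beta$ are coded by the integer

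$$k=\beta+2\sum_{t=2}^Ti_td^{t-2}\in\{0,\dots,2m-1\}.$$

The continuous state is $x_t\in[0,B]^J$, which we leave unscaled. We set $\Xi_t=[0,1]$, and $P_3,\dots,P_T$ are uniform. The stages are as follows.

* Stage 1 chooses $x_1$ freely.
* Stage 2 chooses an integer state $k$ with $k\le2m\xi_2\le k+1$. All later stages keep $k$ unchanged. We set $r_{2j}:=0$.
* Each stage $t\ge3$ chooses $r_{tj}\in\{0,\dots,R-1\}$, $j\in J$, with $0\le R^d\xi_t-\sum_jr_{tj}R^j\le1$. These integers are almost surely unique, and they are independent and uniform.

Each stage $t\ge2$ forms

$$u_t:=x_{t-1,i_t}+2\sum_{j\in J}r_{tj}x_{t-1,j}\tag{3}$$

and has a binary variable $o_t$. Unless $o_t=1$, it must satisfy

$$u_t=\sum_{j\in J}\theta_t^{\,j}x_{tj}\quad(t<T),\qquad u_T=\beta+2y,\quad y\in\{0,\dots,B\}.\tag{4}$$

The costs are $f_2=o_2/4$ and $f_t=o_t$ for $t\ge3$.

This is a mixed-integer linear model. We represent the digits of $k$ by binary indicators and the $r_{tj}$ by their bits. Then (3) contains only products of a binary and a bounded variable, which have exact linear formulations. Big-M constraints switch off (4) if $o_t=1$, so (A2) holds. We have $L=1$ and $s=O(dT\log T)$. The scalar $\xi_t$ occurs only in right-hand sides, and all constraint coefficients except the $\theta_t^{\,j}$ are integers.

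**Lemma 4.5** *This model stores $d^{T-1}$ bits, with $\Xi(i,\beta)=\big(\frac k{2m},\frac{k+1}{2m}\big)$.*

*Proof* On $\Xi(i,\beta)$, the value of $k$ is forced and $\xi_2$ has no other effect. So $Q_2(x,\cdot)$ is constant there.

*Property (S1).* For an array $a$ indexed by $J^{T-t}$, define

$$\mathrm{enc}_T(a):=a,\qquad\mathrm{enc}_t(a):=\sum_{j\in J}\theta_t^{\,j}\,\mathrm{enc}_{t+1}(a(j,\cdot))\quad(2\le t<T).$$

Given a table $\tau$, set

$$a_1:=\tau,\qquad a_t:=a_{t-1}(i_t,\cdot)+2\sum_jr_{tj}\,a_{t-1}(j,\cdot).$$

For $t<T$, choose $x_{tj}:=\mathrm{enc}_{t+1}(a_t(j,\cdot))$. This choice is nonanticipative, and $x_1$ depends only on $\tau$. The entries of $a_t$ are integers in $[0,(2dR)^{t-1}]$, and $\theta_t^{\,j}\le T^2$. Hence all states and $a_T$ lie in $[0,B]$.

By linearity, $u_t=\mathrm{enc}_t(a_t)$, so (4) holds for $t<T$. Moreover, $a_t\equiv\tau(i_2,\dots,i_t,\cdot)\pmod2$. Thus $u_T\equiv\tau(i)\pmod2$, and no cost arises if $\beta=\tau(i)$.

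*The bound $c\le1/4$.* From any $x_1$, choose $o_2=1$. From stage 2 onward, use the states just described for the constant table $\tau\equiv\beta$. The total cost is $1/4$.

*Property (S2).* Fix $x_1$ and $i$, and hence $u_2$. If $u_2\in\mathbb F_2$, then each $r=(r_3,\dots,r_T)$ determines a *canonical run*. In this run, $x_t$ is the unique solution of (4) with all components in $\mathbb F_{t+1}$, for $2\le t<T$. Its final value $u_T^*(r)$ does not depend on $\beta$.

Let $A_\beta$ be the event that $u_T^*(r)\in\beta+2\mathbb Z$. If $u_2\notin\mathbb F_2$, let both events be empty. Since $A_0$ and $A_1$ are disjoint, we can fix $\beta$ with $\mathbb P(A_\beta)\le1/2$.

Consider any policy for the query $(i,\beta)$. Call a stage $t\ge3$ *exceptional* if $u_t\in\mathbb F_t$ although $x_{t-1,j}\notin\mathbb F_t$ for some $j$. Condition on the past and on all components of $r_t$ except $r_{tj}$. At most one value of $r_{tj}$ gives $u_t\in\mathbb F_t$, since subtracting two such values of $u_t$ would give $x_{t-1,j}\in\mathbb F_t$. So an exceptional stage occurs with probability at most $T/R\le1/4$.

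Suppose that all $o_t$ vanish and no stage is exceptional. Then $u_T\in\mathbb Z\subset\mathbb F_T$, so all components of $x_{T-1}$ lie in $\mathbb F_T$. By (4), $u_{T-1}\in\mathbb F_{T-1}$. Continuing backward shows that $u_2\in\mathbb F_2$ and that the run is canonical. Hence $A_\beta$ occurs.

All $o_t$ therefore vanish with probability at most $3/4$. Either $o_2=1$, or a later cost of 1 arises with probability at least $1/4$. In both cases the expected cost is at least $1/4$. □

The irrational coefficients can be removed in two ways. One can make $\theta_t$ a nonnegative local variable whose $d$-th power is constrained to equal the $t$-th prime. This gives the same bound for polynomial constraints with integer coefficients. Alternatively, one can keep the constraints linear and accept a smaller base.

**Lemma 4.6** *Let $d\ge3$ and $T\ge3$. There is an integer $\ell=O(T^2\log T)$ such that the following holds whenever $m:=\lfloor(d-1)^{T-2}/\ell\rfloor\ge1$. Some linear model with $d$ continuous states, complete recourse and scalar right-hand side noise stores $m$ bits, with intervals $\Xi(i,\beta)$ of length $1/(2m)$. Its constraint coefficients are integers, and its encoding length is polynomial in $d$ and $T$.*

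*Proof* See Appendix C. □

### 4.4 The lower bound

**Theorem 4.7** *Let $d\ge2$, $2\le t\le T$ and $m:=d^{T-t+1}$. There is a $T$-stage mixed-integer linear model with algebraic coefficients, $d$ continuous states and scalar right-hand side noise that satisfies (A1)–(A3) with $L=1$ and $s=O(dT\log T)$. For suitable known laws of the other stages, every method that uses $N_t$ samples from $P_t$ has the following limitations.*

(a) *If $0<\varepsilon\le1/64$ and $N_t\le2^{-13}m\varepsilon^{-2}$, then, for some $P_t$ with density at most 2, its policy fails to be ε-optimal with probability at least $1/7$.*

(b) *If $N_t\le\sqrt m/2$, then, for some $P_t$ with density at most 2, its estimate of $v$ has an error of at least $1/16$ with probability at least $7/16$.*

*For $d\ge3$, statements (a) and (b) also hold for a linear model with integer constraint coefficients and polynomial encoding length, with $m=\lfloor(d-1)^{T-t}/\ell\rfloor$ for some $\ell=O(T^2\log T)$, provided that $m\ge1$.*

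*Proof* Apply Lemma 4.5 or Lemma 4.6 with horizon $T-t+2$, and prepend $t-2$ deterministic stages without costs or decisions. Then apply Lemma 4.4. □

For $d\ge2$, we have $\Delta_t\le2d^{T-t}$. Consider the models satisfying (A1)–(A3) with coupling dimension at most $d$ and a size bound $s\ge CdT\log T$. Let $\varepsilon\le1/64$, and require success probability $9/10$. By Corollary 4.2 and Theorem 4.7, the worst-case number of stage-$t$ samples needed for an ε-optimal policy is

$$d^{\,T-t}\,\varepsilon^{-2},$$

up to a factor polynomial in $s$, $T$ and $\log(2L/\varepsilon)$. SAA attains this bound at all stages simultaneously.

The polynomiality in (A3) cannot simply be dropped.

**Example 4.8** Let $T=2$, $X_1=[0,1]$ and $\Xi_2=[-1,1]$. Stage 2 has one binary variable $y$, the cost $y/4$ and the constraint

$$(1-y)\big(|\xi|/2-\xi\cos(2\pi x_1/\xi)\big)\le0,$$

whose left-hand side is defined as 0 for $\xi=0$. Assumptions (A1) and (A2) hold.

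For any $m$, set $\Xi(i,\beta):=\{(-1)^\beta8^{-i}\}$, $0\le i<m$. On this set, $y=0$ is feasible exactly if $(-1)^\beta\cos(2\pi8^ix_1)\ge1/2$. This gives (S2). For $x_1=\frac12\sum_i\tau(i)8^{-i}$, the number $8^ix_1$ is within $1/14$ of $\tau(i)/2$ modulo 1, which gives (S1). This single model thus stores $m$ bits for every $m$. By Lemma 4.4, no finite sample size works for all distributions.

## 5 Application to unit commitment

We consider the model from [10, Appendix I] with $G$ generators. We let demands and prices be random, bounded and stagewise independent, with a nonnegative imbalance price. The output $x_{gt}$ and the binary commitment $y_{gt}$ of generator $g$ are states, and they satisfy

$$
\begin{aligned}
\underline c_gy_{gt}\le x_{gt}&\le\overline c_gy_{gt},\\
x_{gt}-x_{g,t-1}&\le\overline r_gy_{g,t-1}+\underline c_g(1-y_{g,t-1}),\\
x_{g,t-1}-x_{gt}&\le\underline r_gy_{gt}+\underline c_g(1-y_{gt}).
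\end{aligned}
$$

Two more inequalities per generator define binary start-up and shut-down variables. A generator can be switched off only if $x_{g,t-1}\le\underline c_g$, so the value functions are in general discontinuous.

The balance equation for the demand $D_t$ has penalized slack variables. Eliminating them adds a multiple of $|D_t-\sum_gx_{gt}|$ to the objective. This term, the emission costs and the valve-point fuel costs are Lipschitz continuous. We shift the stage costs and scale them by a common factor into $[0,1]$, and we let $L$ be the resulting constant in (A1).

**Corollary 5.1** *For this model and $\varepsilon,\alpha\in(0,1)$, a sample of size*

$$O\Big(\frac{G^3T^5}{\varepsilon^2}\log\frac{GLT}{\varepsilon\alpha}\Big)$$

*per stage suffices for every SAA policy to be ε-optimal, in the scaled costs, with probability at least $1-\alpha$.*

*Proof* A generator can be switched off if $x_{g,t-1}\le\underline c_g$, and it can run at unchanged output otherwise. So (A2) holds. Assumption (A3) holds with $s=6G$. Each remaining constraint involves the continuous variables of only one generator. Hence $d=1$ and $\Delta_t\le T$, and Corollary 4.2 applies. □

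## 6 Conclusion

Under (A1)–(A3) and stagewise independence, SAA has a distribution-free guarantee even if the value functions are discontinuous. Its sample size is optimal up to polynomial factors in the worst case. Continuous states that interact only through Lipschitz costs or integer variables need polynomially many samples. Constraints that link two continuous states can already force exponentially many, and the early stages then need the most data.

The lower bounds concern exact feasibility and specially constructed models. They make no claim about problems in which the constraints may be violated by a tolerance. For linear constraints with integer coefficients of polynomial length, the base of the exponential lies between $d-1$ and $d$, so the case $d=2$ remains open for this subclass. For estimating only the optimal value, our lower bound has half the exponent of the upper bound. Finally, the results count samples and do not bound the effort of solving the sampled problem.

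## A Proof of Lemma 3.4

Fix a labeled thin subtree $U$. The set of pairs $(z,\delta)$ with $z\in F_U^\delta$ is semialgebraic and hence measurable.

Fix $z$. If $z\in F_U^\delta$ and $K$ is the support of a corresponding $\lambda$, then (2) says that $(\delta_k)_{k\in K}$ is a critical value of the polynomial map $w\mapsto(G_{\omega,k}(z,w))_{k\in K}$. By Sard's theorem, these $\delta$ form a null set. By Fubini's theorem, $F_U^\delta$ is a null set for almost every $\delta$. There are finitely many labeled subtrees, so this holds for all of them simultaneously.

We use the following form of quantifier elimination [3]. Let a real polynomial in $a+b$ variables have degree at most $D\ge2$. The projection of its zero set onto the first $a$ coordinates is a Boolean combination of sign conditions on $D^{O(ab)}$ polynomials of degree $D^{O(b)}$.

Add the equation $\|\lambda\|_2^2=1$ to (2) and sum the squares of all equations. This represents $F_U^\delta$ as such a projection, with $a\le s$, $b\le8s\Delta_t$ and $D=2s+2$. Let $H_U$ be the product of the nonzero polynomials in the resulting description. Its degree is at most $(2s+2)^{Cs^2\Delta_t}$.

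If some $z\in F_U^\delta$ had $H_U(z)\ne0$, then all signs would be constant near $z$. The null set $F_U^\delta$ would then contain a neighborhood of $z$, which is impossible. □

## B Proof of Lemma 4.4

Choose a probability measure $\mu_{i,\beta}$ on each set $\Xi(i,\beta)$, uniform in the case of intervals. For a table $\tau$ and $\gamma\in[0,1]$, let

$$P^{\tau,\gamma}:=\frac1m\sum_{i\in I}\Big(\frac{1+\gamma}2\mu_{i,\tau(i)}+\frac{1-\gamma}2\mu_{i,1-\tau(i)}\Big).$$

For intervals of length $1/(2m)$, the density of this law is at most $1+\gamma$.

By (S2), each $x$ determines a table $\tau_x$ with $c(x,i,1-\tau_x(i))=1/4$ for all $i$, where ties are broken in favor of 0. Let $\rho(x,\tau)$ be the fraction of indices at which $\tau_x$ and $\tau$ differ. Under $P^{\tau,\gamma}$,

$$\mathcal Q_2(x)\ge\frac{1-\gamma}8+\frac\gamma4\rho(x,\tau),\qquad v=\frac{1-\gamma}8.\tag{5}$$

The equality uses (S1) and $c\le1/4$.

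(a) We follow Assouad's argument [22] with $\gamma:=32\varepsilon\le1/2$. If two tables differ at one index, their laws have Kullback–Leibler divergence

$$\frac\gamma m\log\frac{1+\gamma}{1-\gamma}\le\frac{4\gamma^2}m.$$

Since $N_2\le m/(8\gamma^2)$, the divergence between the laws of the samples is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\tau$ be uniformly random, and let $x$ be the first-stage decision returned by the method. Pairing the tables that differ only at $i$ gives $\mathbb P(\tau_x(i)\ne\tau(i))\ge1/4$ for every $i$. Hence $\mathbb E\rho(x,\tau)\ge1/4$ for some fixed $\tau$. Since $\rho\le1$, we obtain $\mathbb P(\rho>1/8)\ge1/7$. On this event, (5) gives $\mathcal Q_2(x)>v+\varepsilon$, so no policy starting with $x$ is ε-optimal.

(b) By (5), we have $v=1/8$ for $\gamma=0$ and $v=0$ for $\gamma=1$. In the second case, let $\tau$ be uniformly random. In both cases the sampled indices are independent and uniform. Given that they are distinct, the sampled bits are independent and uniform as well.

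The two sample laws therefore have total variation distance at most $N_2^2/(2m)\le1/8$. An estimate with error below $1/16$ distinguishes the two cases. So the two failure probabilities sum to at least $7/8$, and one of them is at least $7/16$. In the second case, the same then holds for some fixed $\tau$. □

## C Proof of Lemma 4.6

Let $h:=d-1$, and let $R$ be as in Sect. 4.3. Set $K_t:=(R!)^{T-t}$ and $\ell:=\lceil\log_2(4K_2)\rceil=O(T^2\log T)$. The continuous state is $(x_{t0},\dots,x_{th})\in[0,1]^d$. All congruences are modulo 1.

*The model.* Stage 2 reads $k=\beta+2i$, $0\le i<m$, from $\xi_2$ as in Sect. 4.3. It sets $n_2:=i\ell$ and $a_2:=x_{10}$, and it chooses

$$b_2\in W_\beta:=2^{-\ell}[2\beta,2\beta+1].$$

Each stage $t\ge3$ reads independent uniform integers $r_{tj}\in\{0,\dots,R-1\}$ from $\xi_t$ and forms

$$a_t:=\sum_{j<h}r_{tj}x_{t-1,j},\qquad b_t:=\sum_{j<h}r_{tj}x_{t-1,j+1}.$$

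Each stage $2\le t<T$ writes $n_t=hn_{t+1}+\iota_t$ with $0\le\iota_t<h$ and passes on $n_{t+1}$ as an integer state. Since $n_2<h^{T-2}$, we have $n_T=0$. Unless $o_t=1$, we require

$$x_{t0}\equiv2^{\iota_t}a_t,\quad x_{th}\equiv b_t\quad(2\le t<T),\qquad a_T\equiv b_T.$$

The costs are those of Sect. 4.3. Each congruence needs one bounded integer variable, and the products are linearized as before. The encoding length is polynomial, and (A2) holds. Choosing $o_2=1$ and $x_t=0$ for all $t\ge2$ shows that $c\le1/4$.

Define $e_t:=b_t-2^{n_t}a_t$ and $e_{tj}:=x_{t,j+1}-2^{n_{t+1}}x_{tj}$. For $2\le t<T$ with $o_t=0$, telescoping gives

$$e_t\equiv\sum_{j<h}2^{(h-1-j)n_{t+1}}e_{tj},\qquad e_{t+1}=\sum_{j<h}r_{t+1,j}\,e_{tj}.\tag{6}$$

*Property (S1).* Take $x_{10}=\sum_{i<m}2\tau(i)2^{-(i+1)\ell}$. The fractional part of $2^{i\ell}x_{10}$ lies in $W_{\tau(i)}$. For $\beta=\tau(i)$, choose it as $b_2$, so that $e_2\equiv0$.

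If $e_t\equiv0$, choose $x_{tj}$ as the fractional part of $2^{\iota_t+jn_{t+1}}a_t$. This is feasible with $o_t=0$, and all $e_{tj}$ are integers. By (6), $e_{t+1}\equiv0$. Hence the final test is passed at no cost.

*Property (S2).* For $b\in W_0$ and $b'\in W_1$, we have $0<K_2(b'-b)<1$. Given $x_1$ and $i$, there is therefore a bit $\beta$ such that $K_2e_2\notin\mathbb Z$ for every choice of $b_2\in W_\beta$.

Suppose that $K_te_t\notin\mathbb Z$ and $o_t=0$. By (6), $K_te_{tj}\notin\mathbb Z$ for some $j$. Fix the other components of $r_{t+1}$. Then at most one value of $r_{t+1,j}$ gives $K_{t+1}e_{t+1}\in\mathbb Z$. Indeed, the difference of two such values divides $R!$, which would give $K_te_{tj}\in\mathbb Z$.

The final test requires $K_Te_T\in\mathbb Z$. So all $o_t$ vanish with probability at most $T/R\le1/4$. As in Lemma 4.5, the expected cost is at least $1/4$. □
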